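# Sharp Exponential Bounds on the Residuals of Viscosity and Mann Iterations for Strict Pseudo-Contractions in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how small a residual the viscosity iteration guarantees for an $\varepsilon$-strict pseudo-contraction, defined by the Browder–Petryshyn inequality, when the norm is arbitrary. We consider self-mappings of convex sets of diameter one, viscosity weights tending to zero, and steps tending to $\mu\in(0,1)$. The worst limiting residual is positive for every $\varepsilon\in(0,1)$ and equals $\exp(-(\kappa(\mu)+o(1))/\varepsilon)$ as $\varepsilon\to0$, with an explicit constant $\kappa(\mu)$. The lower bound comes from an attracting cycle in $C[0,1]$. For Mann's iteration, the best constant over all step sequences is $\pi^2/24$. If the squares in the defining inequality are replaced by $q$-th powers, the viscosity residuals tend to zero in all normed spaces, for all small $\varepsilon$, exactly when $q>2$.

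**Keywords:** strict pseudo-contraction; viscosity iteration; Mann iteration; asymptotic regularity; sup norm; optimal transport

**MSC:** 47H09; 47H10; 47J25; 47J26

## 1. Introduction

Let $\mathbb X$ be a real normed space and let $\mathbb D\subset\mathbb X$ be nonempty and convex. For $\varepsilon\in[0,1)$, a mapping $S$ from a subset of $\mathbb X$ into $\mathbb X$ is an *$\varepsilon$-strict pseudo-contraction* if, for all $x,y$ in its domain,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\varepsilon\|(x-Sx)-(y-Sy)\|^2. \tag{1}$$
The *residual* of $x$ is $\|x-Sx\|$. A sequence is *asymptotically regular* if its residuals tend to zero.

For $S,g:\mathbb D\to\mathbb D$, $x_0\in\mathbb D$ and $\eta_n,\mu_n\in[0,1]$, we study the viscosity iteration
$$x_{n+1}=\eta_n g(x_n)+(1-\eta_n)\big[(1-\mu_n)x_n+\mu_nSx_n\big]. \tag{2}$$
Usually $g$ is a contraction [1], but our results hold for every $g$. Taking $\eta_n\equiv0$ gives Mann's iteration
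$$x_{n+1}=(1-\mu_n)x_n+\mu_nSx_n. \tag{3}$$

In 1967, Browder and Petryshyn [2] introduced (1) in Hilbert spaces. There $(1-\mu)I+\mu S$ is nonexpansive for $0<\mu\le1-\varepsilon$, and the convergence theory rests on this fact; see also [3].

AlNemer, Farid and Ali [4] recently built (2) into a scheme for split variational-like inequalities in Hilbert spaces. Their second example runs the scheme, for particular linear mappings, in $C[0,1]$ with the sup norm, a space that their theory does not cover. Since (1) makes sense for every norm, the example suggests a question: *how small a residual does (1) alone guarantee?*

For $\varepsilon=0$ the answer is known. In 1976, Ishikawa [5] proved that (3), with a constant step in $(0,1)$, is asymptotically regular on bounded sets for every norm. Baillon and Bruck [6] and Cominetti, Soto and Vaisman [7] obtained the rate $O(n^{-1/2})$. Bravo and Cominetti [8] showed that the constant in this rate is sharp.

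For $\varepsilon>0$, the Banach space literature mostly replaces (1) by an inequality involving the duality mapping and assumes a smooth norm [9,10]. Berinde and Păcurar [11] pointed out that, for (1) itself, the reduction to nonexpansive mappings is lost outside Hilbert spaces.

One can still use the fact that (1) makes $S$ Lipschitz with constant $L=(1+\varepsilon)/(1-\varepsilon)$. For $L$-Lipschitz self-mappings of a set of diameter one, Halpern-type iterations approach the residual $L-1$ (Diakonikolas [12]) and even $1-1/L$ (Bravo, Cominetti and Lee [13]). The latter is optimal for that class by an example of Goebel [14]. It yields $2\varepsilon/(1+\varepsilon)$, the best published guarantee that we know for an iteration of the form (2) under (1) and an arbitrary norm.

We show that the true answer is exponentially small but not zero. Consider all normed spaces, all convex sets $\mathbb D$ of diameter at most one, all $\varepsilon$-strict pseudo-contractions $S:\mathbb D\to\mathbb D$ and all starting points.

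- Let $\mathcal R(\varepsilon,\mu)$ be the supremum of $\limsup_n\|x_n-Sx_n\|$ for (2) over these data, all $g$, and all controls with $\eta_n\to0$ and $\mu_n\to\mu\in(0,1)$.
- Let $\mathcal M(\varepsilon)$ be the infimum, over all step sequences $(\mu_n)$, of the corresponding supremum for (3).

We prove that both quantities are positive for every $\varepsilon\in(0,1)$, and that
$$\lim_{\varepsilon\to0}\varepsilon\log\frac1{\mathcal R(\varepsilon,\mu)}=\kappa(\mu),\qquad \lim_{\varepsilon\to0}\varepsilon\log\frac1{\mathcal M(\varepsilon)}=\frac{\pi^2}{24}. \tag{4}$$
The constant $\kappa(\mu)$ is defined in (6) below, and equals $(1-\mu)(2-\mu)/4$ for $\mu\ge1/2$. We also show that the exponent $2$ in (1) is critical. For $q\ge1$, consider
$$\|Sx-Sy\|^q\le\|x-y\|^q+\varepsilon\|(x-Sx)-(y-Sy)\|^q. \tag{5}$$
Ishikawa's theorem extends to (5), for all small $\varepsilon$, if and only if $q>2$.

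Two ideas are borrowed from [8]: comparing iterates by transporting their averaging weights, and using Lipschitz potentials as coordinates in $\ell_\infty$. Estimate (11) adapts the classical observation that an orbit which is not asymptotically regular is nearly a geodesic [5,15]. To these we add a maximum principle, which leads to the equation $FF''=-\mathrm{const}$, and an extension lemma for (1).

## 2. Preliminaries

We write $\mathbb E$ for expectation. A *coupling* of two laws is a pair of random variables having these laws.

**Lemma 1.**

(i) ([16]) *A 1-Lipschitz function from a subset of a metric space into $[0,M]$ has a 1-Lipschitz extension to the whole space with values in $[0,M]$.*

(ii) (Kantorovich–Rubinstein, [17, Theorem 1.14]) *Let $\pi,\pi'$ be Borel probability measures on a complete separable metric space with bounded metric $\rho$. The supremum of $\int f\,d(\pi-\pi')$ over 1-Lipschitz $f$ equals the infimum of $\mathbb E\rho(Y,Y')$ over couplings $(Y,Y')$ of $\pi,\pi'$.*

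**Lemma 2.** *Let $0<\varepsilon<1$ and $A\subset\ell_\infty(\Lambda)$. Every $\varepsilon$-strict pseudo-contraction $S_0:A\to[0,M]^\Lambda$ extends to an $\varepsilon$-strict pseudo-contraction $S:\ell_\infty(\Lambda)\to[0,M]^\Lambda$.*

**Proof.** Give $\ell_\infty(\Lambda)^2$ the norm $(\|u\|^2+\varepsilon\|w\|^2)^{1/2}$. By (1), the mapping $(x,x-S_0x)\mapsto S_0x$ is 1-Lipschitz. Applying Lemma 1(i) to each coordinate extends it to a 1-Lipschitz mapping $\Phi:\ell_\infty(\Lambda)^2\to[0,M]^\Lambda$.

For each $x$, the mapping $s\mapsto\Phi(x,x-s)$ is a $\sqrt\varepsilon$-contraction of $[0,M]^\Lambda$. Let $Sx$ be its fixed point. By uniqueness, $S=S_0$ on $A$. The identity $Sx=\Phi(x,x-Sx)$ gives (1). $\square$

Call a random variable $\tau$, or its law, a *lag* if it can be realized together with a standard exponential variable $Z$ so that $\mathbb E[Z\mid\tau]=\tau$. For $\mu\in(0,1)$, let $\tau_\mu$ have the law
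$$\mathbb P(\tau_\mu=j\mu)=\mu(1-\mu)^{j-1},\qquad j\ge1.$$
Define
$$\kappa(\mu)=\tfrac18\sup\mathbb E(\tau-\tau')^2, \tag{6}$$
where the supremum is over all couplings $(\tau,\tau')$ of two copies of $\tau_\mu$.

**Lemma 3.**

(i) *The constant $1$ and $\tau_\mu$ are lags. If $\tau$ is a lag, $\mu\in[0,1]$, and $B$ is an independent Bernoulli variable with $\mathbb P(B=1)=1-\mu$, then $\mu+B\tau$ is a lag.*

(ii) *For $c\ge0$, every lag satisfies $\mathbb E\tau=1$, $\ \mathbb E\min\{\tau,c\}\ge1-e^{-c}$ and $\mathbb E(\tau-c)_+^2\le2e^{-c}$.*

(iii) *Every coupling of two lags satisfies $\mathbb E(\tau-\tau')^2\le\pi^2/3$ and $\mathbb E|\tau-\tau'|^3\le12$.*

**Proof.** (i) The constant case is clear. Let $Z_1,Z_2,\dots$ be independent standard exponentials, independent of all other variables. With $J=\tau_\mu/\mu$, the sum $\mu(Z_1+\dots+Z_J)$ is standard exponential and has conditional mean $\tau_\mu$ given $J$.

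Next, let $\mathbb E[Z\mid\tau]=\tau$, with $B$ independent of $(Z,\tau)$. Then $\mu Z_1+BZ$ has Laplace transform
$$\frac1{1+\mu s}\Big(\mu+\frac{1-\mu}{1+s}\Big)=\frac1{1+s},$$
and its conditional mean given $(B,\tau)$ is $\mu+B\tau$.

(ii) This follows from the conditional Jensen inequality.

(iii) Given $(\tau,\tau')$, draw $Z$ from its conditional law given $\tau$, and $Z'$ from its conditional law given $\tau'$. Then $\mathbb E[Z-Z'\mid\tau,\tau']=\tau-\tau'$. By Jensen's inequality and the rearrangement inequality,
$$\mathbb E(\tau-\tau')^2\le\mathbb E(Z-Z')^2\le\int_0^1\log^2\frac{s}{1-s}\,ds=\frac{\pi^2}3.$$
Finally, $|\tau-\tau'|^3\le\tau^3+\tau'^3$, and $\mathbb E\tau^3\le\mathbb EZ^3=6$ for every lag. $\square$

**Lemma 4.**

(i) *We have $(1-\mu)/4\le\kappa(\mu)\le\pi^2/24$, and $\kappa(\mu)\to\pi^2/24$ as $\mu\to0$.*

(ii) *For $\mu\ge1/2$, $\ \kappa(\mu)=(1-\mu)(2-\mu)/4$.*

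(iii) *The supremum in (6) is unchanged if it is restricted to couplings with $\tau-\tau'$ bounded.*

**Proof.** (i) The independent coupling gives the lower bound, and Lemma 3 gives the upper bound. If $Z$ is standard exponential, then $\mu\lceil Z/|\log(1-\mu)|\rceil$ has the law of $\tau_\mu$ and tends to $Z$ in $L^2$ as $\mu\to0$. Apply this to $-\log U$ and $-\log(1-U)$, with $U$ uniform on $(0,1)$.

(ii) Since $\tau,\tau'\ge\mu$,
$$\mathbb E(\tau-\tau')^2\le2\,\mathbb E(\tau-\mu)^2=2(1-\mu)(2-\mu).$$
Equality holds if the events $\{\tau>\mu\}$ and $\{\tau'>\mu\}$ are disjoint, which can be arranged when $1-\mu\le1/2$.

(iii) Make the coupling exchangeable by swapping its entries with probability $1/2$. On the symmetric event $\{|\tau-\tau'|>d_0\}$, replace $\tau'$ by $\tau$. This preserves both marginals. Now let $d_0\to\infty$. $\square$

## 3. Main Outcome

**Theorem 1.** *Let $\mu,\delta\in(0,1)$.*

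(i) *There is $\varepsilon_0=\varepsilon_0(\mu,\delta)>0$ with the following property. Let $\mathbb D$ be a bounded convex subset of a normed space, and let $S:\mathbb D\to\mathbb D$ satisfy (1) with $0<\varepsilon\le\varepsilon_0$. If $\eta_n\to0$ and $\mu_n\to\mu$, then the iterates (2) satisfy*
$$\limsup_n\|x_n-Sx_n\|\le\operatorname{diam}(\mathbb D)\exp\Big(-\frac{(1-\delta)^4\kappa(\mu)}\varepsilon\Big).$$

(ii) *There is $c=c(\delta)>0$ with the following property. For every $\varepsilon\in(0,1)$ and every sequence $(\mu_n)\subset[0,1]$, there are a closed convex set $\mathbb D$ of diameter one in a Banach space, an $\varepsilon$-strict pseudo-contraction $S:\mathbb D\to\mathbb D$ with a fixed point, and $x_0\in\mathbb D$ such that the iterates (3) satisfy*
$$\|x_n-Sx_n\|\ge c\exp\Big(-\frac{\pi^2}{24(1-\delta)\varepsilon}\Big)\quad\text{for all }n.$$

(iii) *Let $\mathbb D=\{x\in C[0,1]:0\le x\le1\}$. There is $c=c(\mu,\delta)>0$ with the following property. For every $\varepsilon\in(0,1)$, there are an $\varepsilon$-strict pseudo-contraction $S:C[0,1]\to\mathbb D$ with a fixed point, a number $\theta>0$, and a nonempty relatively open set $U\subset\mathbb D$ such that the iterates (2) satisfy*
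$$\|x_n-Sx_n\|\ge c\exp\Big(-\frac{\kappa(\mu)}{(1-\delta)\varepsilon}\Big)\quad\text{for all }n,$$
*whenever $x_0\in U$, $g:\mathbb D\to\mathbb D$, and $\eta_n+|\mu_n-\mu|\le\theta$ for all $n$. If also $\eta_n\to0$ and $\mu_n\to\mu$, the iterates approach a periodic orbit.*

*Consequently, $\mathcal R(\varepsilon,\mu)$ and $\mathcal M(\varepsilon)$ are positive for all $\varepsilon\in(0,1)$, and (4) holds.*

**Proof.**

**Step 1. The upper bound.** For later use we work under (5) with $q\ge2$. Put $\kappa=\kappa(\mu)$. Suppose that $V=\limsup_n\|x_n-Sx_n\|>0$, and let $\Delta=\operatorname{diam}(\mathbb D)/V$. We claim that, for $0<\varepsilon\le\varepsilon_0(\mu,\delta,q)$,
$$\int_1^\Delta t^{1-q}\,dt\ge(1-\delta)^4\frac{q\kappa}{2^{q-1}\varepsilon}. \tag{7}$$
For $q=2$ this is assertion (i).

Rescale the norm so that $V=1$. For $h=k\mu$ with $k\in\mathbb Z$, set
$$a(h)=\limsup_n\|x_{n+k}-x_n\|,\qquad b(h)=\limsup_n\|Sx_{n+k}-Sx_n\|.$$
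Both functions are even and bounded by $\Delta$. Since $\mathbb D$ is bounded, (2) reads
$$x_{n+1}=(1-\mu)x_n+\mu Sx_n+e_n,\qquad e_n\to0.$$
This and (5) give, for $h\ge0$,
$$a(h)\le h,\qquad b(h)^q\le a(h)^q+2^q\varepsilon. \tag{8}$$

Put $x_k=x_0$ for $k<0$. Iterating the recursion shows that $x_n-\mathbb E\,Sx_{n-\tau_\mu/\mu}\to0$. The triangle inequality and the reverse Fatou lemma therefore give
$$1\le\mathbb E\,b(\tau_\mu) \tag{9}$$
and, for every coupling $(\tau,\tau')$ of two copies of $\tau_\mu$,
$$a(h)\le\mathbb E\,b(h+d),\qquad d=\tau'-\tau. \tag{10}$$

By (8), the variable $\tau_\mu+2\varepsilon^{1/q}-b(\tau_\mu)$ is nonnegative. By (9), its mean is at most $2\varepsilon^{1/q}$. Hence
$$b(h)\ge h-\frac{2\varepsilon^{1/q}}{\mathbb P(\tau_\mu=h)},\qquad h=\mu,2\mu,\dots \tag{11}$$

We now fix the constants, in the following order.

- By Lemma 4(iii), choose a coupling and a number $d_0$ with $|d|\le d_0$ and $\mathbb Ed^2\ge8\kappa(1-\delta)$. Note that $\mathbb Ed=0$.
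- Choose $K\ge d_0+2$ with $\big((K-2)/(K+d_0)\big)^{q-1}>1-\delta$.
- Choose a positive multiple $h_1$ of $\mu$ with $\delta h_1>K+1$.
- Choose $\varepsilon_0\in(0,1)$ with $2\varepsilon_0^{1/q}\le\mathbb P(\tau_\mu=h_1)$.

For $\varepsilon\le\varepsilon_0$, estimate (11) gives
$$\Delta\ge b(h_1)\ge h_1-1>K+(1-\delta)h_1. \tag{12}$$

Put $\beta=2^q\varepsilon/\big(4q\kappa(1-\delta)^2\big)$, and suppose that (7) fails. Since $t^{1-q}$ is decreasing and $K\ge d_0+1$,
$$2\beta\int_K^{\Delta+d_0}t^{1-q}\,dt\le2\beta\int_1^\Delta t^{1-q}\,dt<(1-\delta)^2. \tag{13}$$
Let $F$ solve
$$F''=-\beta F^{1-q},\qquad F(0)=K,\qquad F'(0)=1-\delta.$$
Then $F'^2=(1-\delta)^2-2\beta\int_K^Ft^{1-q}dt$. By (13), $F$ reaches the value $\Delta+d_0$ at a finite time $H$, and $0<F'\le1-\delta$ on $[0,H]$. By (12), we have $h_1<H$ and $b(h_1)>F(h_1)$.

Let $h$ maximize $b-F$ on $\mu\mathbb Z\cap[0,H]$. Then
$$K\le F(h)<b(h)\le\Delta.$$
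Since $F'\le1$, it follows that $h+d_0\le H$. By (8), we also have $h\ge b(h)-2>d_0$. Thus $h+d\in\mu\mathbb Z\cap[0,H]$, and maximality and Taylor's formula give
$$b(h+d)-b(h)\le F(h+d)-F(h)\le F'(h)d-\tfrac\beta2\,(b(h)+d_0)^{1-q}d^2.$$
Taking expectations and using (10), we obtain
$$b(h)-a(h)\ge4\kappa(1-\delta)\beta\,(b(h)+d_0)^{1-q}.$$
Since $a(h)\ge b(h)-2$ by (8),
$$2^q\varepsilon\ge b(h)^q-a(h)^q\ge q\,(b(h)-2)^{q-1}\big(b(h)-a(h)\big)>4q\kappa(1-\delta)^2\beta=2^q\varepsilon.$$
This contradiction proves (7).

**Step 2. An orbit with large residuals.** Fix $\varepsilon\in(0,1)$. We treat two settings together.

- (A) The steps $\mu_n\in[0,1]$ are arbitrary, $\tau_0=1$ and $\kappa=\pi^2/24$.
- (B) The steps equal $\mu$, $\tau_0$ has the law of $\tau_\mu$, and $\kappa=\kappa(\mu)$.

Put $t_0=0$, $t_{n+1}=t_n+\mu_n$ and $\tau_{n+1}=\mu_n+B_n\tau_n$. Here the $B_n$ are Bernoulli variables with $\mathbb P(B_n=1)=1-\mu_n$, independent of each other and of $\tau_0$. Every $\tau_n$ is a lag, and in setting (B) it has the law of $\tau_\mu$. By Lemma 3(iii) and (6), in both settings every coupling of the laws of $\tau_m$ and $\tau_n$ satisfies
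$$\mathbb E(\tau_m-\tau_n)^2\le8\kappa. \tag{14}$$

We redefine $K$ and $\beta$. Choose $K=K(\kappa,\delta)\ge2$ so large that
$$e^{-K/2}\le\kappa,\qquad(1-\delta)\Big(1+\frac3{2\kappa K}\Big)\le\Big(1-\frac\delta2\Big)\big(1-e^{-K/2}\big)^4, \tag{15}$$
and put $\beta=(1-\delta)\varepsilon/(2\kappa)$.

Let $G(s)=s$ on $[0,K]$. Continue $G$ as a $C^1$ function by the equation $G''=-\beta/G$ until $G'$ vanishes, and keep it constant afterwards. On the middle piece $G'^2=1-2\beta\log(G/K)$, so the final value of $G$ is
$$M=K\exp\Big(\frac\kappa{(1-\delta)\varepsilon}\Big). \tag{16}$$
Since $G$ is concave and nondecreasing, $\rho(s,t)=G(|s-t|)$ is a metric on $\mathbb R$. Let $\Lambda$ be the set of functions $f:\mathbb R\to[0,M]$ that are 1-Lipschitz for $\rho$. Every real function that is 1-Lipschitz for $\rho$ belongs to $\Lambda$ after adding a constant.

In $[0,M]^\Lambda\subset\ell_\infty(\Lambda)$, define
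$$x_n=\big(\mathbb Ef(t_n-\tau_n)\big)_{f\in\Lambda},\qquad y_n=\big(f(t_n)\big)_{f\in\Lambda}. \tag{17}$$
Since $t_{n+1}-\tau_{n+1}=t_n-B_n\tau_n$, we have
$$x_{n+1}=(1-\mu_n)x_n+\mu_ny_n.$$
The coordinate $f=\rho(\cdot,t_n)$ and Lemma 3(ii) give
$$\|x_n-y_n\|\ge\mathbb E\min\{\tau_n,K\}\ge1-e^{-K}>\tfrac34. \tag{18}$$

Fix $m<n$, and write
$$h=t_n-t_m,\qquad u=x_m-x_n,\qquad v=y_m-y_n,\qquad w=u-v.$$
Clearly $\|v\|\le G(h)$. We claim that
$$G(h)^2\le\|u\|^2+\Big(1-\frac\delta2\Big)\varepsilon\|w\|^2,\qquad\|w\|\ge\min\{h,1\}. \tag{19}$$

Let $p=\prod_{k=m}^{n-1}(1-\mu_k)$, so that $1-h\le p\le e^{-h}$. The law of $t_n-\tau_n$ is $p$ times the law of $t_m-\tau_m$, plus a nonnegative measure carried by $[t_m,t_n]$.

To estimate $w$, put $\ell=\min\{h,K\}$ and
$$f(s)=\min\{(t_m-s)_+,K\}+\min\{(s-t_n+\ell)_+,\ell\}.$$
This function takes values in $[0,K]$ and is 1-Lipschitz for the usual metric, so $f\in\Lambda$. The $f$-coordinate of $w=(x_m-y_m)-(x_n-y_n)$ equals
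$$(1-p)\,\mathbb E\min\{\tau_m,K\}+\mathbb E\min\{\tau_n,\ell\}.$$
By Lemma 3(ii),
$$\|w\|\ge2(1-e^{-K})(1-e^{-h}). \tag{20}$$
Since $2(1-e^{-2})(1-e^{-1})>1$, this proves the second part of (19). For the first part we distinguish two cases.

**Case 1: $h\le K/2$.** Here $G(h)=h$. The function $\Psi(s)=s-G(s)$ satisfies
$$0\le\Psi(s)\le\frac\beta{2K}(s-K)_+^2,$$
so $\mathbb E\Psi(h+\tau_m)\le\beta e^{-K/2}/K$ by Lemma 3(ii). Also $\mathbb E\Psi(\tau_n)\ge p\,\mathbb E\Psi(h+\tau_m)$. Using the coordinate $\rho(\cdot,t_n)$, we get
$$\|u\|\ge\mathbb EG(h+\tau_m)-\mathbb EG(\tau_n)\ge h-(1-p)\,\mathbb E\Psi(h+\tau_m).$$
Now $1-p\le\min\{h,1\}$ and $2h/K\le\min\{h,1\}$. Hence, by (15),
$$h^2-\|u\|^2\le2h(h-\|u\|)\le\beta e^{-K/2}\min\{h,1\}^2\le\tfrac12\varepsilon\|w\|^2.$$

**Case 2: $h>K/2$.** By Lemma 1(ii), $\|u\|$ is the infimum of $\mathbb EG(|h+d|)$, where $d=\tau_m-\tau_n$ ranges over all couplings of the two laws. In each coupling $\mathbb Ed=0$.

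Extend $G$ to an odd function on $\mathbb R$. Then $G(|s|)\ge G(s)$, the derivative $G'$ is Lipschitz, and
$$|G''(s)|\le\frac{\beta}{\max\{G(|s|),K\}}\quad\text{almost everywhere}.$$
If $|s-h|\le|d|$, then $G(h)\le G(|s|)+|d|$, and so $G(h)|G''(s)|\le\beta(1+|d|/K)$ for almost every such $s$. Taylor's formula, (14) and Lemma 3(iii) give
$$G(h)-\mathbb EG(|h+d|)\le\frac\beta{2G(h)}\,\mathbb E\Big[d^2+\frac{|d|^3}K\Big]\le\frac\beta{2G(h)}\Big(8\kappa+\frac{12}K\Big).$$
Therefore
$$G(h)^2-\|u\|^2\le2G(h)\big(G(h)-\|u\|\big)\le4\varepsilon(1-\delta)\Big(1+\frac3{2\kappa K}\Big).$$
By (20), $\|w\|^2\ge4(1-e^{-K/2})^4$. Together with (15), this completes the proof of (19).

**Step 3. Proof of (ii).** Use setting (A), and let $x^*$ be the centre of the cube $[0,M]^\Lambda$. The zero function belongs to $\Lambda$, so
$$\|y_n-x^*\|\le M/2=\|x_n-x^*\|.$$
Define $S_0x_n=y_n$ and $S_0x^*=x^*$. This is well defined, because $x_m=x_n$ forces $y_m=y_n$ by (19). The last display and (19) show that $S_0$ satisfies (1).

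Extend $S_0$ by Lemma 2 and restrict the extension to the cube. Then $(x_n)$ is the Mann sequence of the resulting mapping. Rescaling by $1/M$ and using (16) and (18) gives (ii), with $c=3/(4K)$.

**Step 4. Proof of (iii).** Use setting (B). We first close the orbit into a cycle. Let $P=N\mu$, with the integer $N$ so large that $G(P/4)=M$. Equip $\mathbb R/P\mathbb Z$ with the metric
$$\hat\rho(s,t)=G\big(\operatorname{dist}(s-t,P\mathbb Z)\big).$$
Define $\hat x_n,\hat y_n$ by (17), with $f$ now ranging over the 1-Lipschitz functions from this circle into $[0,M]$. These sequences are $N$-periodic and satisfy $\hat x_{n+1}=(1-\mu)\hat x_n+\mu\hat y_n$.

Two distinct residues modulo $N$ have representatives $0\le m<n$ with $\mu\le h=t_n-t_m\le P/2$. Define $\hat u,\hat v,\hat w$ as before, so that $\|\hat v\|\le G(h)$.

The metrics $\rho$ and $\hat\rho$ agree on $[t_m-P/4,t_n]$, because this interval has length at most $3P/4$ and $G(P/4)=M$. By Lemma 1(i), every $f\in\Lambda$ therefore agrees on this interval with an admissible periodic function. It follows that $\|\hat u\|$, $\|\hat w\|$ and $\|\hat x_n-\hat y_n\|$ fall short of their counterparts in Step 2 by at most $2M\,\mathbb P(\tau_\mu>P/4)$. This error tends to zero as $N\to\infty$, uniformly in $m,n$.

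All these norms are at most $2M$, and (19) leaves a margin of at least $\delta\varepsilon\mu^2/2$. Thus, for large $N$ and all distinct residues $m,n$,
$$\|\hat v\|^2<\|\hat u\|^2+\varepsilon\|\hat w\|^2,\qquad\|\hat x_n-\hat y_n\|>\tfrac12. \tag{21}$$

These are finitely many strict inequalities, and discarding coordinates cannot increase $\|\hat v\|$. Hence (21) survives when we keep only a suitable finite number $J\ge2$ of coordinates. The points $\hat x_0,\dots,\hat x_{N-1}\in[0,M]^J$ are distinct, since $\hat u=0$ is incompatible with (21).

For small $r\in(0,1/4)$, the closed balls of radius $r$ about these points are disjoint. By strictness in (21), we may also assume that the mapping equal to $\hat y_n$ on the $n$-th ball satisfies (1). Lemma 2 extends it to $S_1:\ell_\infty^J\to[0,M]^J$. This mapping is Lipschitz, so it has a fixed point by Brouwer's theorem.

Let $Q:C[0,1]\to\ell_\infty^J$ be evaluation at $J$ equally spaced nodes including $0$ and $1$. Let $\iota$ be piecewise linear interpolation at those nodes. Then $\iota$ is a linear isometry, $\|Q\|=1$ and $Q\iota=I$. The mapping $S=\iota S_1Q$ takes values in $\mathbb D_M=\{0\le x\le M\}$ and has a fixed point. It satisfies (1), because
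$$\|Sx-Sy\|=\|S_1Qx-S_1Qy\|,\qquad Q(x-Sx)=Qx-S_1Qx.$$

Finally, put $\theta=\mu r/M$, and let $(z_n)$ be generated by (2) in $\mathbb D_M$ with $\eta_n+|\mu_n-\mu|\le\theta$. If $\|z_n-\iota\hat x_n\|\le r$, then $Sz_n=\iota\hat y_n$, and
$$\|z_{n+1}-\iota\hat x_{n+1}\|\le(1-\mu)\|z_n-\iota\hat x_n\|+M\big(\eta_n+|\mu_n-\mu|\big)\le r.$$
Thus, if $\|z_0-\iota\hat x_0\|<r$, then $\|z_n-Sz_n\|\ge\frac12-r>\frac14$ for all $n$. The same recursion gives $z_n-\iota\hat x_n\to0$ when $\eta_n\to0$ and $\mu_n\to\mu$. Rescaling by $1/M$ proves (iii), with $c=1/(4K)$.

**Step 5. The limits.** Positivity follows from (ii) and (iii). Since $\delta$ is arbitrary, (i) and (iii) give the first limit in (4). Assertion (ii) gives
$$\limsup_{\varepsilon\to0}\varepsilon\log\frac1{\mathcal M(\varepsilon)}\le\frac{\pi^2}{24}.$$
Conversely, $\mathcal M(\varepsilon)\le\mathcal R(\varepsilon,\mu)$ for every $\mu$, and $\sup_\mu\kappa(\mu)=\pi^2/24$ by Lemma 4(i). This gives the second limit. $\square$

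**Theorem 2.** *Let $q\ge1$ and $\mu\in(0,1)$. The following are equivalent.*

(a) *There is $\varepsilon>0$ such that (2), with $\eta_n\to0$ and $\mu_n\to\mu$, is asymptotically regular for every self-mapping satisfying (5) on a bounded convex subset of any normed space.*

(b) $q>2$.

**Proof.** If $q>2$, the left side of (7) is at most $1/(q-2)$, while the right side tends to infinity as $\varepsilon\to0$. Hence $V>0$ is impossible for small $\varepsilon$.

If $q\le2$ and $\varepsilon\in(0,1)$, then $(s^2+\varepsilon^{2/q}t^2)^{1/2}\le(s^q+\varepsilon t^q)^{1/q}$ for $s,t\ge0$. So every $\varepsilon^{2/q}$-strict pseudo-contraction satisfies (5), and Theorem 1(iii) shows that (a) fails. $\square$

**Remark 1.** The lower bound in Theorem 1(ii) persists if $\mu_n$ is chosen adaptively, as any function of $x_0,Sx_0,\dots,x_n,Sx_n$. Indeed, the space and the cube are fixed in advance, and the points $x_n,y_n$ in (17) depend only on $\mu_0,\dots,\mu_{n-1}$.

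**Remark 2.** In Hilbert spaces, convex combinations of strict pseudo-contractions are again strict pseudo-contractions, which allows [4] to treat finite families. This fails in $\ell_\infty^2$, so Theorem 1(i) cannot be extended to families by averaging. To see this, put $\vartheta=\varepsilon/3$ and
$$S_\pm(s,t)=\big((1+\vartheta)s\pm2\vartheta t,\ \mp s\big).$$
The first coordinate of $S_+(s,t)$ is $(1-\vartheta)s+2\vartheta(s+t)$, and $s+t$ is the second coordinate of $(I-S_+)(s,t)$. Since $(1-\vartheta)^2+4\vartheta^2/\varepsilon\le1$, the Cauchy–Schwarz inequality gives (1) for $S_+$. The same holds for $S_-$ by symmetry. Their average $(s,t)\mapsto((1+\vartheta)s,0)$ violates (1) for every constant below one.

### 3.1. Numerical Example

**Example 1.** The following cycle can be checked by hand. In $\ell_\infty^3$, take $\mu=1/2$ and the values in Table 1.

**Table 1.** A cycle of Mann's iteration with step $1/2$.

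| $n \bmod 3$ | $x_n$ | $Sx_n$ | $\lVert x_n-Sx_n\rVert$ |
|---|---|---|---|
| 0 | $(1,2,4)/7$ | $(1,0,0)$ | $6/7$ |
| 1 | $(4,1,2)/7$ | $(0,1,0)$ | $6/7$ |
| 2 | $(2,4,1)/7$ | $(0,0,1)$ | $6/7$ |

Here $x_{n+1}=(x_n+Sx_n)/2$. For each pair of distinct rows, $\|u\|=3/7$, $\|v\|=1$ and $\|w\|=10/7$. Thus (1) reads $49\le9+100\varepsilon$, which holds for $\varepsilon\ge2/5$. Lemma 2 extends $S$ to a $2/5$-strict pseudo-contraction of $[0,1]^3$. In a Hilbert space, every constant step below $3/5$ would be asymptotically regular for such a mapping.

Table 2 lists the constant in (4) for several steps.

**Table 2.** Values of $\kappa(\mu)$.

| $\mu$ | $9/10$ | $3/4$ | $1/2$ | $\mu\to0$ |
|---|---|---|---|---|
| $\kappa(\mu)$ | $11/400$ | $5/64$ | $3/16$ | $\pi^2/24\approx0.411$ |

### 3.2. Application: The Split Viscosity Scheme in $C[0,1]$

Consider scheme (13) of [4] in the setting of its Example 2, where both constraint sets are the positive cone of $C[0,1]$. Take the trifunctions, the bifunctions and the monotone operator to be zero. Take the linear operator and the nonexpansive mapping to be the identity, and use one strict pseudo-contraction that maps the cone into itself. The resolvents and projections then act as the identity on the cone, and the scheme reduces to (2).

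Fix $\varepsilon\in(0,1)$ and $0<\mu<1-\varepsilon$. Take $S$, $\theta<1$ and $x_0\in U$ from Theorem 1(iii), and put
$$g(x)=\frac x5,\qquad\eta_n=\frac\theta{n+1},\qquad\sigma_n=\varepsilon,\qquad\gamma_n=1-\varepsilon-\mu,\qquad\mu_n=\mu.$$
These choices meet the control conditions of [4], and the common solution set is nonempty. Nevertheless, the iterates approach a cycle with positive residuals. The convergence observed in that example therefore depends on the particular mappings used there. For this reduced scheme on bounded sets, Theorem 1(i) gives the guarantee that does hold when $\varepsilon$ is small.

## 4. Conclusions

For an arbitrary norm and a bounded convex domain, the Browder–Petryshyn inequality does not force the viscosity iteration to be asymptotically regular. It does force the limiting residual to be exponentially small in $1/\varepsilon$. We found the exact constant in the exponent for every limiting step in $(0,1)$, and the optimal constant $\pi^2/24$ over all Mann step sequences. Asymptotic regularity returns, for small $\varepsilon$, as soon as the exponent in the inequality exceeds two.

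These results concern one mapping and the worst case over all norms. They do not determine the limiting residual in a given space such as $L_p$, and they give no rate in $n$. Optimizing the steps and the viscosity weights jointly also remains open.
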